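# Wavelet estimation of a copula density under dependent censoring: exact rates and an $n^{-1/2}$ barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the copula density of a right-censored lifetime and $d-1$ fully observed variables without assuming that the censoring time is independent of the lifetime. The probability of escaping censoring, given all $d$ variables, is assumed to depend on the lifetime alone and to be bounded away from zero. This probability and the continuous margins are otherwise arbitrary. We consider bounded densities of noninteger Besov smoothness $s>1/2$ whose conditional expectation operators smooth by $s+1/2$ derivatives, the least possible amount. For $s>1$ we also require a regression function with slope bounded above and away from zero. On this class the minimax mean integrated squared error (MISE) is of order $n^{-2s/(2s+d)}+n^{-1/2}$, and an explicit wavelet estimator attains it. Thus dependent censoring costs nothing in rate if $s\le d/2$, and further smoothness gains nothing. The lower bound $n^{-1/2}$ holds far more generally: it applies to the small smooth time changes of any copula density of smoothness $s>1$ that is bounded above and away from zero and makes the lifetime dependent on the other variables.

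**Keywords:** Copula density; Dependent censoring; Minimax rate; Ranks; Shadow variable; Wavelet estimators

## 1 Introduction

Copulas separate the dependence in a random vector from its margins. By Sklar's theorem [18], a vector with continuous margins has a unique copula, and the density of that copula shows where the dependence lies. In survival and insurance data one coordinate $T$ is often censored by a variable $C$, while the other coordinates $W$ are recorded for everyone. We then observe
$$Y=\min(T,C),\qquad \delta=I(T\le C),\qquad W.$$

Estimators for this design reweight the uncensored cases. Following Stute [19], they rest on two assumptions. The first is that the chance of being uncensored, given $(T,W)$, depends on $T$ alone. The second is that $T$ and $C$ are independent, so that the weights come from a Kaplan–Meier estimator; see [12]. The second assumption cannot be checked from $(Y,\delta)$, and without it these data do not determine the law of $T$ [21]. The usual remedy is to model the copula of $(T,C)$, taking it to be known [24], parametric [7], or Archimedean in the presence of an excluded covariate [20].

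For complete data, rank-based wavelet estimators of copula densities were developed in [10] and [2]. The benchmark MISE for smoothness $s$ in dimension $d$ is $n^{-2s/(2s+d)}$. Ghanbari, Yarmohammadi, Hosseinioun and Shirazi [11] carried the bivariate linear estimator over to censored data, using both assumptions above.

We ask what remains when the independence assumption is dropped and no model replaces it. Then $W$ is a shadow variable for $T$ [16], and the weights solve an integral equation. D'Haultfœuille [9] proved identification and consistency under a completeness condition. Breunig, Mammen and Simoni [4] obtained rates under regularity conditions on the inverse selection probability. As in instrumental regression [3, 5, 13], such rates involve two separate quantities: the smoothness of the solution and the ill-posedness of the equation.

For copulas, one function controls both quantities. We assume no smoothness of the weights or margins, and show that the smoothness of the copula density can replace it. The same smoothness, however, makes the equation ill posed. The two effects cancel exactly, leaving a lower bound $n^{-1/2}$ that does not depend on $s$ or $d$. When the equation is as well posed as the smoothness allows (conditions (A1)–(A3) below with $a=s+1/2$ and noninteger $s>1/2$), the minimax MISE is of order
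$$n^{-2s/(2s+d)}\quad\text{if } s\le d/2,\qquad\qquad n^{-1/2}\quad\text{if } s\ge d/2 .$$
To our knowledge, these are the first minimax rates for a copula density under dependent censoring.

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Preliminary notations

We write $\|\cdot\|$ for the $L_2$ norm on a unit cube and $|\cdot|$ for the Euclidean norm. The space $H^1_0$ consists of the functions on $[0,1]$ that have a square-integrable derivative and vanish at both ends. A *time change* is an increasing, absolutely continuous bijection of $[0,1]$, and $\mathrm{id}$ is the identity. The letters $K$ and $\lambda$ denote large and small positive constants. They may vary between lines and never depend on $n$.

### 2.1 Copula function and censoring

Let $d\ge2$ and $k=d-1$. Suppose that $T,W_1,\dots,W_k$ have unknown continuous distribution functions $F,F_1,\dots,F_k$. Put $U=F(T)$ and $V=(F_j(W_j))_{j\le k}$, and let $c(u,v)$ be the density of $(U,V)$. We observe $n$ independent copies of $(Y,\delta,W)$. Our only assumption on the censoring is the following, where $\kappa\in(0,1)$ is fixed.

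**(S)** There is a measurable function $p\ge\kappa$ such that $P(\delta=1\mid T,W)=p(U)$.

This is the weighting identity of [11, Sect. 2.1] with bounded weights. It holds whenever $C$ and $W$ are conditionally independent given $T$ and $P(C\ge T\mid T)\ge\kappa$, whatever the dependence between $T$ and $C$.

The conditional expectation operators of $c$ are
$$Ag(v)=\int c(u,v)g(u)\,du,\qquad A^*f(u)=\int c(u,v)f(v)\,dv=E[f(V)\mid U=u].$$
We also put $m(u)=E[V_1\mid U=u]$.

### 2.2 Wavelets and the estimator

Write $B^t$ for the Besov space $B^t_{2,\infty}$ on a unit cube and $C^t$ for the Hölder space. We use the following standard facts [6, 8, 17].

**(B1)** A function $f\in B^t$ lies within $KJ^{-t}\|f\|_{B^t}$, in $L_2$, of the piecewise polynomials of any fixed degree at least $\lfloor t\rfloor$ on a regular grid of mesh $1/J$. On $[0,1]$ the approximant can be taken continuous if the degree is positive. The same bound holds for a sufficiently regular wavelet space of resolution $2^{j}\asymp J$.

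**(B2)** On $[0,1]$, $B^t\subset C^{t'}$ for noninteger $0<t'\le t-1/2$. In any dimension, $\|\nabla f\|\le K\|f\|^{1-1/t}\|f\|_{B^t}^{1/t}$ for $t>1$.

**(B3)** If $1/L\le f\le L$ and $\|f\|_{B^t}\le L$, then $\|1/f\|_{B^t}\le K(L,t)$.

Throughout, $s>1/2$ is not an integer and $a\ge s+1/2$. Let $\mathcal C(s,a,M)$ be the set of copula densities with $\|c\|_\infty+\|c\|_{B^s}\le M$ that satisfy the following conditions.

**(A1)** For all $D\in H_0^1$ and $J\ge1$, we have $\|D\|\le M(J^{a-1}\|AD'\|+J^{-1}\|D'\|)$.

**(A2)** For all $g$, we have $\|Ag\|_{B^a}\le M\|g\|$. Moreover, there is a time change $\tau$ with $1/M\le\tau'\le M$ such that $\|(A^*f)\circ\tau^{-1}\|_{B^a}\le M\|f\|$ for all $f$.

**(A3)** If $s>1$, then $1/M\le m'\le M$.

Conditions (A1) and (A2) say that $A$ smooths by at most, and by at least, $a$ derivatives. They are versions of the link conditions of [3, 5], written so as to be stable under time changes. Condition (A3) is positive dependence in regression.

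We now define the estimator. Put
$$\beta=2a+\max(2s-1,d-1),\qquad \sigma=\max(s,1),$$
$$J=\lfloor\gamma n^{1/\beta}\rfloor,\qquad N=\lceil J^\sigma\rceil,\qquad Q=\lceil\Lambda J\rceil .$$
Here $\Lambda\ge1$ is large and $\gamma\le1$ is small, depending only on $(d,s,a,M,\kappa)$. Split the sample into five parts of size $n_0=\lfloor n/5\rfloor$.

*Step 1: Cells and ranks.* From part 1 compute the empirical distribution functions $\hat F_j$ of the $W_j$, and put $\hat V=(\hat F_j(W_j))_{j\le k}$. Let $t_1,\dots,t_{N-1}$ be the empirical $i/N$-quantiles of the uncensored lifetimes in part 1, with $t_0=-\infty$ and $t_N=\infty$. In each later part, retain the first $\ell=\lfloor\kappa n_0/(4N)\rfloor$ uncensored cases in each cell $(t_{i-1},t_i]$.

The retained cases reveal the conditional law of $V$, but not the numbers $u_i=F(t_i)$. The next two steps estimate these numbers.

*Step 2: A provisional scale.* If $s<1$, put $x_i=i/N$. If $s>1$, let $\hat m_i$ be the mean of $\hat V_1$ over the retained cases of part 2 in cell $i$, and put
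$$\hat m_0=\hat m_1-1/N,\qquad x_i=\frac{\hat m_i-\hat m_0}{\hat m_N-\hat m_0},\qquad 0\le i\le N.$$
On this scale, $u_i$ is nearly a smooth function of $x_i$, however rough $F$ and $p$ are.

Let $\mathcal S$ be the space of continuous piecewise polynomials of degree $\lceil s\rceil$ on $J$ equal subintervals of $[0,1]$ that vanish at $0$ and $1$. Put $\mathcal Z=\{(S(x_i))_{i=0}^N:S\in\mathcal S\}$.

*Step 3: Correcting the scale.* Divide $[0,1]^k$ into $q=Q^k$ equal cubes. Let $e\in\mathbb R^q$ be $\sqrt q$ times the indicator vector of the cube containing $\hat V$. For $r=3,4$, let $\bar e_{ri}$ be the mean of $e$ over the retained cases of part $r$ in cell $i$, and define
$$\hat P_rz=\sum_{i=1}^N(z_i-z_{i-1})\,\bar e_{ri},\qquad z\in\mathbb R^{N+1}.$$
Let $\bar e$ be the mean of $e$ over *all* subjects of part 4, and let $\Pi$ be the orthogonal projection onto $\hat P_3\mathcal Z$. We require the mixture of the conditional laws to reproduce the law of $V$:
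$$\hat z=\operatorname*{arg\,min}_{z\in\mathcal Z}\big|\Pi\{\hat P_4(x+z)-\bar e\}\big|. \tag{1}$$
This is a split-sample instrumental variables estimator [1]. Let $\hat u$ be the Euclidean projection of $x+\hat z$ onto the convex set
$$\{z:\ z_0=0,\ z_N=1,\ 0\le z_i-z_{i-1}\le2/(\kappa N)\text{ for all }i\},$$
and put $\hat F=\hat u_i$ on $(t_{i-1},t_i]$.

*Step 4: Wavelet smoothing.* Let $\Phi_\nu$ be the tensor products of the boundary-adapted Daubechies scaling functions [6] at level $\lfloor\log_2J\rfloor$, with regularity greater than $\sigma$. Let $\mathcal R_i$ be the retained cases of part 5 in cell $i$, and put
$$\hat\alpha_\nu=\sum_{i=1}^N\frac1\ell\sum_{r\in\mathcal R_i}\int_{\hat u_{i-1}}^{\hat u_i}\Phi_\nu(u,\hat V_r)\,du. \tag{2}$$
The estimator $\hat c$ is $\sum_\nu\hat\alpha_\nu\Phi_\nu$, truncated to $[0,M]$. If a step cannot be carried out, or if the $x_i$ are not increasing, set $\hat c=1$ and $\hat F=0$.

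## 3 Main results

We measure accuracy by $\operatorname{MISE}(\tilde c,c)=E\|\tilde c-c\|^2$. Let $\mathcal P$ be the set of laws of $(T,W,C)$ for which $(T,W)$ has continuous margins, (S) holds, and $c\in\mathcal C(s,a,M)$. The minimax risk is
$$R_n=\inf_{\tilde c}\sup_{\mathcal P}\operatorname{MISE}(\tilde c,c),$$
where the infimum is over all estimators based on the censored sample. The main difficulty is to recover the censored margin.

**Lemma 1** *Uniformly over $\mathcal P$, we have $E\int(\hat F-F)^2\,dF\le Kn^{-2\sigma/\beta}$.*

**Theorem 1** *Let $s>1/2$ be noninteger and $a\ge s+1/2$. The estimator defined by (2) satisfies*
$$\sup_{\mathcal P}\operatorname{MISE}(\hat c,c)\le Kn^{-2s/\{2a+\max(2s-1,\,d-1)\}},$$
*where $K$ depends only on $(d,s,a,M,\kappa)$ and the wavelet basis.*

Our lower bound needs none of (A1)–(A3). Let $c_0$ be a copula density that is bounded above and away from zero, with operator $A_0$. For a time change $\theta$ with $\theta'$ uniformly close to $1$, the formula
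$$c_\theta(u,v)=c_0(\theta^{-1}(u),v)-A_0(\theta'-1)(v) \tag{3}$$
defines a copula density. The second term keeps the law of $V$ unchanged. Put
$$\mathcal O_\varepsilon(c_0)=\{c_\theta:\|\theta-\mathrm{id}\|_{C^s}\le\varepsilon\}.$$

**Theorem 2** *Let $s>1$ be noninteger and $s_0\ge s$. Let $c_0\in B^{s_0}$ be a copula density, bounded above and away from zero, under which $U$ and $V$ are not independent. Let $P_0$ be a law under which $(T,W)$ has density $c_0$ and $C\ge0$ is independent of $(T,W)$, with $P_0(C\ge1)>\kappa$ and $P_0(C\le u)>0$ for all $u>0$.*

*For small $\varepsilon>0$, let $\mathcal N_\varepsilon$ be the set of laws that satisfy (S), have copula density in $\mathcal O_\varepsilon(c_0)$, and obey $|dP/dP_0-1|\le\varepsilon$. Then*
$$\liminf_{n\to\infty}\ n^{s/(s+s_0)}\,\inf_{\tilde c}\sup_{\mathcal N_\varepsilon}\operatorname{MISE}(\tilde c,c)>0.$$
*The set $\mathcal O_\varepsilon(c_0)$ is bounded in $B^s$. If $c_0\in\mathcal C(s,a,M_0)$, then $\mathcal O_\varepsilon(c_0)\subset\mathcal C(s,a,M)$ for some $M$.*

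Since $s/(s+s_0)\le1/2$, no rate faster than $n^{-1/2}$ is possible. This remains so when the copula is known up to a small smooth time change and the censoring is arbitrarily close to independent. We can now state the main theorem.

**Theorem 3** *Let $d\ge2$, let $s>1/2$ be noninteger, and let $M$ be large enough.*

(i) *If $a=s+1/2$, then*
$$R_n\asymp n^{-2s/(2s+d)}+n^{-1/2}.$$
*The first term is a lower bound over $\mathcal C(s,a,M)$ even for uncensored data with known margins.*

(ii) *If $a\ge s+1/2$ and $s\ge d/2$, then $R_n\asymp n^{-2s/(2s+2a-1)}$.*

*In both cases $\hat c$ attains the rate.*

**Remark 1** The restriction $a\ge s+1/2$ is forced: no density in $B^s$ satisfies (A1) with a smaller $a$ (see Sect. A.4). Part (i) therefore describes the most favorable case.

**Remark 2** For $d=2$, the rate $n^{-s/(1+s)}$ of [10, 11] survives in case (i) exactly when $s<1$. The estimator never uses the observed censoring times. The lower bounds allow their use, so they cannot improve the minimax rate.

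## 4 Examples

The three examples below show that the classes are nonempty and contain natural densities.

**Example 1 (All $a$ and $d$).** For small $\vartheta>0$, consider the copula density
$$c_a(u,v)=1+\vartheta(1-2u)\sin2\pi v_1+\vartheta^2\sum_{j\ge1}j^{-a}\cos(j\pi u)\sin(4j\pi v_1).$$
It takes values in $[1/2,3/2]$, and its Fourier tail shows that it belongs to $B^{a-1/2}\subset B^s$. If $D=\sum_jD_j\sqrt2\sin j\pi u\in H^1_0$, then
$$\|AD'\|^2\ge\lambda\sum_jj^{2-2a}D_j^2. \tag{4}$$
Splitting $\sum_jD_j^2$ at $j=J$ gives (A1). The series gives (A2) with $\tau=\mathrm{id}$. Finally,
$$m'(u)=\frac\vartheta\pi+\frac{\vartheta^2}4\sum_jj^{-a}\sin j\pi u,$$
so (A3) holds.

**Example 2 (A kink restores a polynomial rate).** Let $d=2$, and let $c_1$ be a Frank copula density with positive parameter. It is positive and infinitely differentiable on the closed square. By Theorem 2 with $s_0$ arbitrarily large, no polynomial rate is attainable over its $C^s$ time changes.

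Now fix $\eta\in(0,1]$ and put $c=(1-\eta)c_1+\eta c_2$, where
$$c_2=1+\tfrac12\{h(u,v)+(2u-1)(2v-1)\},$$
$$h(u,v)=\frac13+\frac{u^2+v^2}2-\max(u,v)=\sum_{j\ge1}\frac{2\cos j\pi u\,\cos j\pi v}{(j\pi)^2}.$$
The kernel $c_1$ is positive semidefinite by its frailty representation. Hence $\langle AD',D'\rangle\ge\frac\eta2\|D\|^2$, which implies (A1) with $a=2$. The series gives (A2) and $c\in B^{3/2}$. The regression function of $c_1$ is nondecreasing, and that of $c_2$ has slope at least $1/6$, so (A3) holds. Theorem 1 with $s=3/2$ now gives MISE $O(n^{-1/2})$.

**Example 3 (Random densities of smoothness $s$).** Let $d\ge3$ and $a=s+1/2$. Put $g_j(u)=\sqrt2\cos j\pi u$ and $f_l(v)=\prod_r g_{l_r}(v_r)$, with all indices positive. Let $\langle j\rangle=\lfloor\log_2j\rfloor$ and $\langle l\rangle=\max_r\langle l_r\rangle$. For independent standard normal $\xi_{jl}$, define
$$w(u,v)=\sum_{j,l}\xi_{jl}\,2^{-(s+d/2)\max(\langle j\rangle,\langle l\rangle)}g_j(u)f_l(v).$$
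Let $c_1(u,v_1)$ be any positive $C^\infty$ bivariate copula density with $m'>0$ on $[0,1]$. We claim that, almost surely, for every sufficiently small $\eta>0$ the function $c_1+\eta w$ belongs to $\mathcal C(s,s+1/2,M)$ for some $M$.

The $i$th dyadic block of $w$ almost surely has $L_2$ norm $O(2^{-is})$ and supremum $O(\sqrt i\,2^{-is})$. Thus $w\in B^s\cap L_\infty$. Each $f_l$ is orthogonal to all functions of $v_1$. Therefore $m$ is unchanged, and it suffices to check (4) and (A2) for the kernel $w$.

We use the following bound [14]. For $n'$ independent centered Gaussian vectors $\zeta$ with covariance $\Sigma$,
$$E\Big\|\sum\zeta\zeta^\top-n'\Sigma\Big\|_{\rm op}\le K\{(n'\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma)^{1/2}+\operatorname{tr}\Sigma\}. \tag{5}$$
Let $R$ be the coefficient matrix of $w$, with rows indexed by $l$ and with column $j$ multiplied by $j^a$. Its rows of level $i$ have $n'\asymp2^{ik}$, $\|\Sigma\|_{\rm op}\asymp2^{-ik}$ and $\operatorname{tr}\Sigma\asymp2^{i(1-k)}$. The right side of (5) is then $O(2^{-i(k-1)/2})$, which is summable. So $R^\top R$ is almost surely a compact perturbation of a diagonal operator with entries of order one.

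The same holds for the submatrix of rows with $l_1$ odd, whose kernel is therefore finite dimensional. The remaining rows are independent nondegenerate Gaussian functionals, so almost surely no nonzero vector of that kernel is annihilated by all of them. Hence $R$ is bounded above and below. This gives (4) and the second half of (A2), with $\tau=\mathrm{id}$.

Finally, apply (5) to the level-$i$ rows of the original coefficient matrix, multiplied by $2^{ia}$. The three orders of magnitude are the same as before. These rows thus have operator norm $O(2^{-ia})$ before multiplication, which gives the first half of (A2).

## 5 Conclusions

A fully observed coordinate can replace the assumption of independent censoring in copula density estimation. On the classes of Theorem 3(i), the replacement costs nothing in rate up to smoothness $d/2$. Beyond that point the minimax MISE stays at $n^{-1/2}$, and Theorem 2 shows that this barrier does not come from our conditions on the operator.

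The estimator is tuned with $(s,a,M,\kappa)$, and we have not treated adaptation. Integer $s$, the range $s\le1/2$, and unbounded weights are not covered. When $a>s+1/2$ and $s<d/2$, Theorem 1 gives an upper bound that we do not claim to be sharp.

## Appendix: Proofs

### A.1 Time changes

**Lemma 2** *Let $t>0$ be noninteger, and let $\theta$ be a time change with $1/L\le\theta'\le L$. With $K=K(L,t,d)$:*

(i) *if $\|\theta\|_{C^t}\le L$, then $\|f(\theta(\cdot),\cdot)\|_{B^t}\le K\|f\|_{B^t}$;*

(ii) *if $t>1$ and $\|\theta\|_{B^t}\le L$, then $\|\theta^{-1}\|_{B^t}\le K$.*

*Proof* (i) Composition is bounded on $L_2$ and on $H^1$. For $t<1$ it is therefore bounded on the interpolation space $B^t=(L_2,H^1)_{t,\infty}$.

For $t>1$, put $t'=t-\lfloor t\rfloor$. By the chain rule, each derivative of order at most $\lfloor t\rfloor$ is a sum of composed derivatives of $f$, each multiplied by a function in $C^{t'}$. The composed derivatives lie in $B^{t'}$ by the first case. Taking first differences shows that multiplication by a $C^{t'}$ function is bounded on $B^{t'}$.

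(ii) We have $(\theta^{-1})'=(1/\theta')\circ\theta^{-1}$, and $\|1/\theta'\|_{B^{t-1}}\le K$ by (B3). Also $\|\theta^{-1}\|_{C^{t-1}}\le K$. This is immediate for $t<2$, and for $t>2$ it follows from (B2) and the inverse function theorem. Now apply (i) with exponent $t-1$. □

### A.2 Proof of Lemma 1

An event is called *overwhelming* if, for large $n$, its complement has probability at most $\exp(-n^\lambda)$, uniformly over $\mathcal P$. The losses are bounded, so we may discard such complements and assume that $n$ is large. Constants do not depend on $\gamma$ until it is fixed in part (d). The definition of $J$ gives
$$J^{2a+2\sigma-1}\le n,\qquad J^{2s+d}\le J^{2a+k}\le\gamma n,\qquad J^3\le n,\qquad J^{4s}\le n. \tag{6}$$

**(a) The cells.** Among uncensored cases, $U$ has distribution function $H(u)=\int_0^up\big/\int_0^1p$, and $\kappa\le H'\le1/\kappa$. Put $I_i=(u_{i-1},u_i]$ and $\rho=\max_j\|\hat F_j-F_j\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\rho^2\le K/n$. Since $N\le2n^{1/3}$, it also shows that, on an overwhelming event,
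$$\rho\le n^{-2/5},\qquad \frac1{2N}\le H(I_i)\le\frac2N\quad\text{for all }i. \tag{7}$$
We condition on part 1 and assume (7).

By Chernoff's bound, it is overwhelming that every later part has at least $\ell$ uncensored cases in every cell. We may thus extend each part to an infinite sequence when selecting the retained cases. These cases are then independent. By (S), those in cell $i$ have $V$-density
$$c_i=\frac1{H(I_i)}\int_{I_i}c(u,\cdot)\,dH(u)\le M.$$

For $z\in\mathbb R^{N+1}$, let $D_z$ be the function that equals $z_i$ at $u_i$ and is affine in $H$ on each $I_i$. Then
$$\|D_z\|^2\asymp\frac1N\sum_iz_i^2,\qquad \|D_z'\|^2\asymp N\sum_i(z_i-z_{i-1})^2,\qquad AD_z'=\sum_i(z_i-z_{i-1})c_i. \tag{8}$$
For $\mathbf u=(u_0,\dots,u_N)$ we have $\|D_{\mathbf u}-\mathrm{id}\|_\infty\le K/N$.

**(b) The provisional scale.** Suppose first that $s>1$. Let $\bar m_i$ be the $H$-average of $m$ on $I_i$. By (A3) and (7),
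$$\bar m_{i+1}-\bar m_i\asymp1/N,\qquad |\bar m_i-m(u_i)|\le K/N.$$
Here $N\le2n^{1/4}$ by (6). Hoeffding's inequality therefore shows that the event
$$\max_i|\hat m_i-\bar m_i|\le\rho+n^{-1/3}=o(1/N)$$
is overwhelming. We condition on part 2 and assume this event.

Put $X=D_x$ and $\mu=(m-m(0))/(m(1)-m(0))$. Then $x_i-x_{i-1}\asymp1/N$, the function $X$ is a time change with $X'\asymp1$, and
$$\|\mu^{-1}\circ X-\mathrm{id}\|_\infty\le K/N. \tag{9}$$
If $s<1$, then $X=D_x$ is again a time change with $X'\asymp1$.

For $S\in\mathcal S$, let $\mathcal IS$ be its piecewise linear interpolant at the $x_i$. If $z_i=S(x_i)$, then $D_z=(\mathcal IS)\circ X$. For $s<1$ we have $\mathcal IS=S$. For $s>1$,
$$\|\mathcal IS-S\|\le KN^{-1}\|S'\|\le K(J/N)\|S\|=o(1)\|S\|. \tag{10}$$
The derivative of $\mathcal IS$ is a local average of $S'$. The inverse inequalities for piecewise polynomials thus give
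$$\|D_z'\|\le KJ\|D_z\|,\qquad \|D_z'\|_\infty\le KJ^{3/2}\|D_z\|,\qquad z\in\mathcal Z. \tag{11}$$

Next we find $z^0\in\mathcal Z$ such that
$$\|D_{x+z^0}-\mathrm{id}\|\le KJ^{-\sigma},\qquad \|D'_{x+z^0}\|\le K. \tag{12}$$
For $s<1$, take $z^0=\mathbf u-x$. For $s>1$, we have $\|m\|_{B^s}\le K\|c\|_{B^s}$, so $\|\mu^{-1}\|_{B^s}\le K$ by Lemma 2(ii). Let $S(0)=0$, and let $S'$ be the $L_2$ projection of $(\mu^{-1}-\mathrm{id})'$ onto the piecewise polynomials of degree $\lceil s\rceil-1$ on the $J$ subintervals. Then $S$ agrees with $\mu^{-1}-\mathrm{id}$ at every knot $j/J$, so $S\in\mathcal S$. Moreover $\|S'\|\le K$. By (B1) and Poincaré's inequality on each subinterval,
$$\|S-(\mu^{-1}-\mathrm{id})\|\le KJ^{-s}.$$
With $z_i^0=S(x_i)$, (12) follows from (9) and (10).

**(c) An approximate solution of the integral equation.** We improve $z^0$ to a vector $z^*\in\mathcal Z$ that satisfies (12) and also
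$$\|A(D_{x+z^*}-\mathrm{id})'\|\le KJ^{1-a-\sigma}. \tag{13}$$
The device is an oblique projection, as in Petrov–Galerkin methods.

Use the inner product $\langle f,g\rangle_\tau=\int fg\,d\tau$, whose norm is equivalent to $\|\cdot\|$. For a small constant $\eta$, let $\mathcal V$ consist of the functions $S\circ\tau$, where $S$ is a continuous piecewise polynomial of degree $\lceil a\rceil$ on $\lceil\eta J\rceil$ equal subintervals. Every $b\in\mathcal V$ satisfies
$$\|b'\|\le K\eta J\|b\|,\qquad \|b\|_\infty\le K\sqrt{\eta J}\,\|b\|.$$
Interpolate $b\circ X^{-1}$ linearly at the interior points $j/J$, with value zero at both ends. This gives an element of $\mathcal S$ whose $L_2$ error is at most
$$K(J^{-1}\|b'\|+J^{-1/2}\|b\|_\infty)\le K\sqrt\eta\,\|b\|.$$

Let $\mathcal Q$ be the $\tau$-orthogonal projection onto $\{D_z:z\in\mathcal Z\}$. By the last display and (10), we can fix $\eta$ so that $\|b-\mathcal Qb\|_\tau\le\frac12\|b\|_\tau$ on $\mathcal V$. Hence $\langle\mathcal Qb,b\rangle_\tau\ge\frac34\|b\|_\tau^2$ on $\mathcal V$.

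Put $R^0=\mathrm{id}-D_{x+z^0}$. By this coercivity there is $b_0\in\mathcal V$ such that
$$\langle\mathcal Qb_0,b\rangle_\tau=\langle R^0,b\rangle_\tau\quad\text{for all }b\in\mathcal V,\qquad \|b_0\|_\tau\le\tfrac43\|R^0\|_\tau.$$
Write $\mathcal Qb_0=D_{z^1}$ and put $z^*=z^0+z^1$. Then $\|D_{z^1}\|\le KJ^{-\sigma}$, and $\|D_{z^1}'\|\le K$ by (11). So $z^*$ satisfies (12).

The remainder $R^*=\mathrm{id}-D_{x+z^*}$ lies in $H_0^1$ and is $\tau$-orthogonal to $\mathcal V$. Let $\|f\|=1$, and write $A^*f=\varphi\circ\tau$ with $\|\varphi\|_{B^a}\le M$. Integration by parts and (B1), applied to $\varphi'\in B^{a-1}$, give
$$|\langle A(R^*)',f\rangle|=|\langle R^*,\varphi'\circ\tau\rangle_\tau|\le\|R^*\|_\tau\inf_{b\in\mathcal V}\|\varphi'\circ\tau-b\|_\tau\le KJ^{-\sigma}J^{1-a}.$$
This proves (13).

**(d) Invertibility.** Each $\hat V_j$ is a nondecreasing function of $V_j$ and lies within $\rho$ of it. By (7), the cubes of Step 3 correspond to boxes in the space of $V$ with sides between $1/(2Q)$ and $2/Q$. Regard $e$ as a function of $V$, and put $\Gamma h=\int e(v)h(v)\,dv$. Then $|\Gamma h|\asymp\|\bar h\|$, where $\bar h$ is obtained by averaging $h$ over each box. By (8),
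$$Pz:=E\hat P_rz=\Gamma AD_z',\qquad E\bar e=\Gamma A1.$$

Let $z\in\mathcal Z$ and $h=AD_z'$. Apply (A1) with $J$ replaced by a large constant multiple of $J$. By (11), the derivative term can be absorbed, which gives $\|h\|\ge\lambda J^{1-a}\|D_z\|$. Then (A2) and (11) give
$$\|h\|_{B^a}\le KJ\|D_z\|\le KJ^a\|h\|.$$
By (B2), $\|\nabla h\|\le KJ\|h\|$. Poincaré's inequality on the boxes yields $\|h-\bar h\|\le K(J/Q)\|h\|$. Fix $\Lambda$ so large that this is at most $\|h\|/2$. We obtain
$$|Pz|\ge\lambda J^{1-a}\|D_z\|,\qquad z\in\mathcal Z. \tag{14}$$

Since $c\le M$, every unit vector $y$ satisfies $E(y^\top e)^2\le K$, both in the whole population and among the retained cases of each cell. By (8) and $N\ell\asymp n$, for all $z\in\mathbb R^{N+1}$,
$$\operatorname{Var}(y^\top\hat P_rz)\le K\|D_z'\|^2/n,\qquad \operatorname{Var}(y^\top\bar e)\le K/n. \tag{15}$$

We use Talagrand's inequality in the following form [15]. Let $Z$ be a sum of independent centered vectors, each of norm at most $b$, with $\operatorname{Var}(y^\top Z)\le v$ for all unit $y$. Then, with probability at least $1-\exp(-t)$,
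$$|Z|\le K(E|Z|+\sqrt{vt}+bt).$$
Take $Z=(\hat P_r-P)z$ with $z\in\mathcal Z$ and $\|D_z\|=1$. By (11) and (15), we have
$$E|Z|\le KJ\sqrt{q/n},\qquad v\le KJ^2/n,\qquad b\le K\sqrt q\,J^{3/2}/n.$$
The unit sphere of $\mathcal Z$ has a $1/2$-net of size at most $5^{KJ}$. Take $t$ to be a large multiple of $J$, and use $q\ge J$ and $J^3\le n$. It follows that, on an overwhelming event, for all $z\in\mathcal Z$ and $r=3,4$,
$$|(\hat P_r-P)z|\le KJ\sqrt{q/n}\,\|D_z\|\le K\sqrt\gamma\,J^{1-a}\|D_z\|.$$
The last step uses (6). By (14), we can fix $\gamma$ so that the right side is at most $|Pz|/4$.

On this event,
$$|Pz-\Pi Pz|\le|Pz-\hat P_3z|\le\tfrac14|Pz|,$$
and therefore
$$|\Pi\hat P_4z|\ge\tfrac12|Pz|\ge\lambda J^{1-a}\|D_z\|,\qquad z\in\mathcal Z. \tag{16}$$

**(e) Conclusion.** By (1) and (16),
$$\|D_{\hat z-z^*}\|\le KJ^{a-1}\big|\Pi\{\hat P_4(x+z^*)-\bar e\}\big|.$$
The vector in braces has mean $\Gamma A(D_{x+z^*}-\mathrm{id})'$, which is bounded by (13). The projection $\Pi$ has rank at most $KJ$ and is independent of part 4. By (12) and (15), the projected centered vector has second moment at most $KJ/n$. On the intersection $\Omega$ of our overwhelming events, (6) now gives
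$$E\big[\|D_{\hat z-z^*}\|^2;\Omega\big]\le K(J^{-2\sigma}+J^{2a-1}/n)\le KJ^{-2\sigma}.$$

By (7), $\mathbf u$ belongs to the convex set in Step 3, so projecting onto that set does not increase the distance to $\mathbf u$. Using (8), (12) and $\|D_{\mathbf u}-\mathrm{id}\|\le K/N$, we conclude that
$$E\Big[\frac1N\sum_i(\hat u_i-u_i)^2;\Omega\Big]\le KJ^{-2\sigma}. \tag{17}$$
Each cell has $F$-probability at most $K/N$, and $|\hat F-F|\le|\hat u_i-u_i|+K/N$ on cell $i$. The lemma follows. □

### A.3 Proof of Theorem 1

Put $s'=\min(s,1)$, so that $s'\sigma=s$. By (A2) and (B2),
$$|A^*f(u)-A^*f(u')|\le K\|f\|\,|u-u'|^{s'}.$$
Taking the supremum over a countable dense set of $f$ shows that, for $u,u'$ outside a null set,
$$\|c(u,\cdot)-c(u',\cdot)\|\le K|u-u'|^{s'}.$$

Define $\bar c(u,\cdot)=c_i$ for $u\in(\hat u_{i-1},\hat u_i]$. These intervals have length at most $K/N$. The last display and Jensen's inequality give
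$$\|\bar c-c\|^2\le\frac KN\sum_i\big(|\hat u_i-u_i|+N^{-1}\big)^{2s'}\le K\Big\{\frac1N\sum_i(\hat u_i-u_i)^2+N^{-2}\Big\}^{s'}.$$
By (17), the expectation of this term is at most $KJ^{-2s}$.

Condition on parts 1–4. If $\hat V_r$ were replaced by $V_r$ in (2), the conditional mean of $\hat\alpha_\nu$ would be $\int\Phi_\nu\bar c$. This replacement changes the value of $\Phi_\nu$ by at most $KJ^{d/2+1}\rho$. Since $\rho\le1/J$, the change vanishes outside a set of volume $KJ^{-d}$. As $\bar c\le M$, each conditional mean changes by at most $KJ^{1-d/2}\rho$. The squares of these changes sum to at most $KJ^2\rho^2$.

Next, $\sum_\nu\Phi_\nu^2\le KJ^d$ pointwise. By the Cauchy–Schwarz inequality, the conditional variances satisfy
$$\sum_\nu\operatorname{Var}(\hat\alpha_\nu)\le\frac{KJ^d}{\ell}\sum_i(\hat u_i-\hat u_{i-1})^2\le\frac{KJ^d}n.$$

The wavelet projection is a contraction, and by (B1) it approximates $c$ within $KJ^{-s}$. Truncation to $[0,M]$ does not increase the error. Hence, by (6),
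$$\operatorname{MISE}(\hat c,c)\le K\big(J^{-2s}+J^2/n+J^d/n\big)\le KJ^{-2s}\le Kn^{-2s/\beta}.\qquad\square$$

### A.4 Proof of Theorem 2

**The family (3).** Lemma 2(i), applied to $\theta^{-1}$, and the bound $\|A_0g\|_{B^s}\le K\|c_0\|_{B^s}\|g\|$ show that $\mathcal O_\varepsilon(c_0)$ is bounded in $B^s$. It is clearly bounded in $L_\infty$. Put $h=A_0(\theta'-1)$. The operators of $c_\theta$ are
$$A_\theta g=A_0\{(g\circ\theta)\theta'\}-h\int g,\qquad A_\theta^*f=(A_0^*f)\circ\theta^{-1}-\langle h,f\rangle.$$
In particular, $A_\theta D'=A_0(D\circ\theta)'$ for $D\in H_0^1$. Thus (A1)–(A3) pass from $c_0$ to $c_\theta$, with a larger constant and with $\tau$ replaced by $\tau\circ\theta^{-1}$.

**Perturbations.** Since $U$ and $V$ are dependent, there is $f$ with $\|f\|=1$ such that $\varphi=A_0^*f\in H^1$ is not constant. Choose $u_*\in(0,1)$ with $\int_{u_*}^1\varphi'^2>0$.

Let $b\in C_c^\infty(0,1)$ be nonzero, with $b'$ orthogonal to all polynomials of degree at most $\lceil s_0\rceil$. In this proof put $J=\lceil n^{1/(2s+2s_0)}\rceil$. For each interval $L_l=(l/J,(l+1)/J)$ contained in $(u_*,1)$, define
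$$D_l(u)=\eta J^{-s}b(Ju-l),$$
where $\eta>0$ is a small constant.

In computing $A_0D_l'$, we may subtract from $c_0$ its piecewise polynomial approximation from (B1). The Cauchy–Schwarz inequality on each strip $L_l\times[0,1]^k$ then gives
$$\sum_l\|A_0D_l'\|^2\le KJ^{-2s_0}\max_l\|D_l'\|^2\le KJ^{1-2s-2s_0}\le KJ/n. \tag{18}$$
For a small constant $\zeta$, discard the indices with $\|A_0D_l'\|^2>K/(\zeta n)$. There are at most $\zeta J$ of them. Let $\mathcal L$ be the remaining set. For $\xi\in\{0,1\}^{\mathcal L}$, put
$$\theta_\xi=\mathrm{id}+\sum_{l\in\mathcal L}\xi_lD_l,\qquad h_\xi=A_0(\theta_\xi'-1).$$
Then $\|\theta_\xi-\mathrm{id}\|_{C^s}+\|h_\xi\|_\infty\le K\eta$ and $\int h_\xi=0$. Since $s_0>1$, (18) also gives
$$\|h_\xi\|\le KJ^{1-s-s_0}=o(J^{-s}). \tag{19}$$

**The laws.** Let $G$ be the distribution function of $C$ under $P_0$. Under $P_\xi$, give $(T,C)$ the density
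$$1+\{\theta_\xi'(u)-1\}\,\frac{I(y\le u_*)}{G(u_*)}$$
with respect to $du\,dG(y)$. Given $(T,C)$, let $W$ have density $c_0(T,\cdot)-h_\xi$.

Then $T$ has distribution function $\theta_\xi$, and $W$ has density $A_0\theta_\xi'-h_\xi=A_01$. So the copula density is $c_{\theta_\xi}$. Because $\theta_\xi'=1$ on $[0,u_*]$,
$$P_\xi(\delta=1\mid T=u,W)=P_0(C\ge u)/\theta_\xi'(u).$$
For small $\eta$, this is at least $\kappa$, and $P_\xi\in\mathcal N_\varepsilon$.

Integrate out the unobserved variable, using $\int(\theta_\xi'-1)=0$. The likelihood ratio of one observation $(Y,\delta,W)$ with respect to $P_0$ is $1+\omega\,h_\xi(W)$, where
$$\omega=-\frac{\delta}{c_0(Y,W)}+(1-\delta)\,\frac{I(Y\le u_*)/G(u_*)-(1-Y)}{\int_Y^1c_0(u,W)\,du}.$$
The variable $\omega$ is bounded and does not depend on $\xi$. If $\xi$ and $\xi'$ differ only at $l$, the Kullback–Leibler divergence between the corresponding laws of the whole sample is therefore at most
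$$Kn\|A_0D_l'\|^2\le K/\zeta. \tag{20}$$

**Separation.** On the strip $L_l\times[0,1]^k$, the function $c^\circ_\xi=c_0(\theta_\xi^{-1}(\cdot),\cdot)$ depends on $\xi_l$ only. Let $\Delta_l$ be the squared distance between its two versions on that strip. Changing variables and testing against $f$ gives
$$\Delta_l\ge\frac12\int_{L_l}\{\varphi(u+D_l(u))-\varphi(u)\}^2du.$$

Let $D$ be the sum of all the $D_l$, including the discarded ones. The maps $\mathrm{id}+tD$, $0\le t\le1$, converge uniformly to the identity and have derivatives in $[1/2,2]$. Approximating $\varphi'$ by continuous functions shows that $\varphi'\circ(\mathrm{id}+tD)\to\varphi'$ in $L_2$, uniformly in $t$. Consequently,
$$\|\varphi\circ(\mathrm{id}+D)-\varphi-D\varphi'\|=o(J^{-s}).$$
Periodic averaging gives
$$J^{2s}\int D^2\varphi'^2\longrightarrow\eta^2\|b\|^2\int_{u_*}^1\varphi'^2>0.$$
The discarded intervals have total length at most $\zeta$. Since $\varphi'^2$ is integrable and $J^sD$ is bounded, we can fix $\zeta$ so that they contribute at most half of this limit. Thus $\sum_{l\in\mathcal L}\Delta_l\ge\lambda J^{-2s}$ for large $n$.

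By (20) and Assouad's lemma [22], every estimator satisfies $\max_\xi E_\xi\|\tilde c-c_\xi^\circ\|^2\ge\lambda J^{-2s}$. By (19), the same holds with $c_{\theta_\xi}$ in place of $c^\circ_\xi$ and a smaller $\lambda$. Since $J^{-2s}\asymp n^{-s/(s+s_0)}$, the theorem follows. □

To verify Remark 1, let $c\in B^s$. The first inequality in (18) applies to its operator, with $s_0=s$ and any large $J$. Hence some $l$ satisfies $\|AD_l'\|\le KJ^{-s-1/2}\|D_l'\|$. On the other hand, $\|D_l'\|\asymp J\|D_l\|$, so (A1) implies $\|AD_l'\|\ge\lambda J^{-a}\|D_l'\|$. Letting $J\to\infty$ gives $a\ge s+1/2$.

### A.5 Proof of Theorem 3

The upper bounds follow from Theorem 1, since $\beta=\max(4s,2s+d)$ in case (i) and $\beta=2s+2a-1$ in case (ii).

If $s\ge d/2$, then $s>1$, because $s$ is not an integer. Apply Theorem 2 to the density $c_a$ of Example 1, with $s_0=a-1/2$ and an exponential censoring time of small rate. This gives $R_n\ge\lambda n^{-2s/(2s+2a-1)}$, which proves (ii) and the rate in (i) for $s\ge d/2$. For $s<d/2$, the first term in (i) dominates. It remains to prove the lower bound $n^{-2s/(2s+d)}$ for uncensored data with uniform margins when $a=s+1/2$.

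Let $J\asymp n^{1/(2s+d)}$ be even, and let $b\in C_c^\infty(0,1)$ have mean zero and norm one. Put $g_j(u)=\sqrt J\,b(Ju-j)$ for $0\le j<J$. Take the $J^k/2$ tensor products of these functions that are supported in $\{v_1<1/2\}$, extend them evenly about $v_1=1/2$, and normalize them. Call the resulting orthonormal functions $f_l$. For a sign matrix $\xi$, put
$$c_\xi=c_a+w_\xi,\qquad w_\xi=\eta J^{-s-d/2}\sum_{j,l}\xi_{jl}\,g_j(u)f_l(v).$$
For small $\eta$, these are copula densities, bounded below by $1/4$ and uniformly bounded in $L_\infty$ and $B^s$.

For $D\in H^1_0$, the operator of $c_a$ maps $D'$ to a function that is odd about $v_1=1/2$, whereas that of $w_\xi$ maps it to an even function. Hence $\|AD'\|$ does not decrease, and (A1) is preserved. Evenness and $\int w_\xi\,dv=0$ also show that $m$ is unchanged, so (A3) is preserved.

At least half of all sign matrices satisfy
$$\|\xi\|_{\rm op}\le K(J^{1/2}+J^{k/2})\le KJ^{k/2}$$
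by [23, Theorem 4.4.5]. A linear combination of the $g_j$, or of the $f_l$, has $B^a$ norm at most $KJ^a$ times its $L_2$ norm. For these matrices, the contribution of $w_\xi$ to either bound in (A2) is thus at most
$$K\eta J^{a-s-d/2+k/2}=K\eta.$$
So $c_\xi\in\mathcal C(s,a,M)$ when $M$ is large.

The matrices have $\nu=J^d/2$ entries. By Hoeffding's inequality, a Hamming ball of radius $\nu/4$ contains at most $2^\nu\exp(-\nu/8)$ of them. A greedy choice therefore gives at least $\frac12\exp(\nu/8)$ admissible matrices at mutual Hamming distance at least $\nu/4$. The corresponding densities have squared $L_2$ distances at least $\eta^2J^{-2s}/2$. The divergences between their sample laws are at most $Kn\eta^2J^{-2s}\le K\eta^2\nu$. For small $\eta$, Fano's lemma [22] gives a risk of at least $\lambda J^{-2s}\asymp n^{-2s/(2s+d)}$. □
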